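# Crossover Criteria that Make the Surrogate Paradox Rare, and Their Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment can improve a surrogate that has a beneficial average effect on the primary outcome and still do harm. The known optimal criterion for excluding this surrogate paradox can demand an unrealistically large effect of the surrogate. We ask how rare the paradox can be made among many candidate treatments. We assume a binary outcome, a common population and full mediation, and we leave the unmeasured confounder unrestricted. The data are the distributions from $N$ outcome trials and from crossover studies without carry-over, in which each patient has the surrogate alone measured under $r$ treatments. Consider $d$ binary surrogates that act additively within each patient, and treatment effects of size at least $\varepsilon\le1/16$. For $r\ge2$, we prove that the minimax fraction of wrong approval decisions is, up to absolute constants,
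$$\min\Big\{1,\ \frac1{N\varepsilon^2}\min_{q=1,\dots,\lfloor r/2\rfloor}q\,d^{1/q}\Big\}.$$
For parallel-arm studies ($r=1$) it is $1/2$, however many outcome trials are run. For a real-valued surrogate with monotone individual responses, it is still $1/2$ when $r=2$, and it is $O\{\log N/(N\varepsilon^3)\}$ when $r=3$.

**Key Words:** Crossover design; Minimax rate; Optimality; Surrogate paradox; Unmeasured confounding.

## 1 Introduction

Treatments are often approved because of their effect on a surrogate endpoint, years before their effect on the primary outcome is known. Chen et al. [6] showed that this can go wrong even when the surrogate mediates the whole effect. The treatment may have a positive average causal effect (ACE) on the surrogate, and the surrogate a positive ACE on the outcome, while the treatment is harmful. This happens when the treatment raises the surrogate in patients who gain little from it and lowers it in patients who gain much.

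Early work gave sufficient conditions for excluding this paradox [6, 20, 21]. They involve the unmeasured confounder or the unobserved outcome under the new treatment. Yin et al. [22] found a criterion for binary variables that uses only available data, and they proved that it cannot be improved with those data. In their application, it asks for a surrogate effect about fifty times the assumed one. They left vector surrogates and surrogates off the causal pathway as open problems.

Other approaches borrow strength from earlier trials. Meta-analytic methods rely on a statistical model for the variation between trials [4, 8, 13]. Jiang et al. [15] assume that outcomes within principal strata are homogeneous across trials. Bibaut et al. [3] use past experiments as instruments, assuming that one function of the surrogate has the same mean as the outcome under every treatment. That holds when the confounder acts additively, whereas the paradox of [6] arises when it modifies the effect of the surrogate. Liu et al. [17] construct surrogate transformations that are robust to the unknown coupling of counterfactuals.

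In this paper, we ask whether a surrogate can earn trust from experience when nothing is assumed about the confounder or about the similarity of the treatments. The answer depends on how the *surrogate* is studied. Parallel arms show how many patients each treatment moves. A crossover also shows whether two treatments move the same patients. We obtain three main results for surrogates that fully mediate the effect.

1. With one binary surrogate and parallel arms, no rule beats a coin toss in the worst case. Suppose instead that two-period crossovers are available and that every decision is followed by an outcome trial. Then an explicit rule makes at most $1/\varepsilon^2$ wrong decisions about effects of size at least $\varepsilon$, however long the sequence of treatments.
2. For $d$ additive binary surrogates, we determine the best error rate up to absolute constants. The result holds jointly in $d$, the number of periods, the number of outcome trials and the margin $\varepsilon\le1/16$. The number of outcome trials needed grows like $d$ with two or three periods, like $\sqrt d$ with four or five, and like $\log d$ with about $2\log d$ periods.
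3. For a real-valued surrogate with monotone individual responses, three periods are necessary and sufficient for the error rate to tend to zero.

These guarantees bound the frequency of errors. They do not certify any single treatment.

Crossover periods have been used before to recover missing potential values of an intermediate variable for one treatment [9, 14]. Here they transfer outcome information between different treatments. Our predictor is the $p$-norm least mean squares algorithm [10, 11, 16], with randomly requested feedback as in [5]. We run it on unobserved random variables and show that it then needs exactly what a $p$-period crossover identifies. The matching lower bound uses the heavy tails that limited independence permits [2, 7]. To our knowledge, the resulting relation between crossover periods and outcome trials is new.

Section 2 gives a motivating example, and Section 3 the notation and assumptions. Section 4 states the decision problem. Section 5 presents the criterion and its optimality. Section 6 treats other kinds of surrogates and sampling error, and Section 7 is a discussion. Proofs are in the appendix.

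## 2 Motivating Example

Yin et al. [22] studied blood pressure control as a surrogate for ten-year survival. They took the ACE of the surrogate on survival to be $0.0135$, while their criterion required more than $0.688$. Because that criterion is optimal, progress requires other data or other assumptions.

Two features of this setting are left unused. First, many antihypertensive drugs are developed, and some receive long outcome trials. Second, blood pressure responds within weeks and reverts after withdrawal, so several drugs can be tried in one patient. Sundström et al. [19] did this with four drugs and found substantial differences between patients in their responses. Survival cannot be studied by crossover, and our results do not require it to be.

## 3 Notation and Assumptions

Let $T\in\{0,1,\dots,n\}$, where $0$ is the control and $1,\dots,n$ are candidate treatments. The outcome $Y$ is binary, with $Y=1$ favorable. Let $S_t$ and $Y_{T=t}$ be the potential surrogate and outcome under treatment $t$, and write
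$$\tau_t=P(Y_{T=t}=1)-P(Y_{T=0}=1).$$
Let $U$ be the unmeasured confounder, with values in any space. The *response function* $f_U(s)$ is the probability, given $U$, that $Y=1$ when the surrogate is set to $s$.

**Assumption 1.** (Randomization) All studies sample the same population and assign treatments at random.

**Assumption 2.** (Strong surrogate) $P(Y_{T=t}=1\mid U,S_t)=f_U(S_t)$ for every $t$.

**Assumption 3.** (Crossover) Let $A$ be a set of at most $r$ treatments. When a patient receives them in successive periods, the surrogate measurements have the joint law of $(S_t)_{t\in A}$.

For $r=1$, Assumption 3 adds nothing. For larger $r$, it holds if $U$ is stable, there are no carry-over or period effects, and measurements in different periods are independent given $U$. In that case we take the $S_t$ to be independent given $U$.

A *population* is a joint law of $(f_U,S_0,\dots,S_n)$. A *model* specifies which response functions may occur and places no other restriction on this law. In the *additive model*, $S_t\in\{0,1\}^d$ and
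$$f_U(s)=a(U)+\sum_{j=1}^d b_j(U)s_j\in[0,1].\tag{1}$$
The ACE of the $j$th surrogate on the outcome is $\gamma_j=E\,b_j(U)$. For $d=1$, (1) is no restriction, and we recover the strong surrogate model of [22].

The available data $\mathcal D_r$ consist of $P(S,Y\mid T=0)$, the function $s\mapsto E f_U(s)$, and the laws of $(S_t)_{t\in A}$ for all $A\subset\{0,\dots,n\}$ with $|A|\le r$. An *outcome trial* of treatment $t$ reveals $P(S,Y\mid T=t)$, and hence $\tau_t$. As in [22], we treat these distributions as known, except in Section 6.3.

## 4 Surrogate Paradox with Many Treatments

In the additive model, candidate $t$ exhibits the surrogate paradox if it raises the mean of every surrogate, every $\gamma_j$ is positive, and $\tau_t<0$.

For example, take $d=1$ and let $U$ be a fair bit. Let $Y=S$ when $U=0$, and let $Y$ be a fair coin when $U=1$. Under control, $P(S_0=1\mid U)=1/4$. Each candidate is of one of two kinds: either $S_t$ is an independent fair bit, or $S_t=U$.

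Then $\gamma=1/2$, and every candidate raises the mean surrogate by $1/4$. Yet $\tau_t=1/8$ for the first kind and $\tau_t=-1/8$ for the second. With parallel arms, outcome trials of other candidates say nothing about the kind of the next one. In a crossover, two harmful candidates always give the same surrogate value, while any other two candidates agree half of the time. So once an outcome trial exposes one harmful candidate, crossovers expose the rest.

To study this in general, we define a *rule* as follows. It receives $\mathcal D_r$ and takes the candidates one at a time, in an order of its choice. It approves or declines each, and this decision is the one that is scored. At any time it may order an outcome trial of a candidate that it has already decided, and use the result in later decisions. It may be randomized. It has *budget* $N\in\{1,\dots,n\}$ if it orders at most $N$ outcome trials on average in every population of the model.

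For a margin $\varepsilon>0$, let
$$n_{\rm harm}=\#\{t\text{ approved}:\tau_t\le-\varepsilon\},\qquad n_{\rm miss}=\#\{t\text{ declined}:\tau_t\ge\varepsilon\}.$$
Both must be counted, since declining everything avoids all harm.

**Definition 1.** The *minimax error rate* of a model is
$$\mathcal R=\inf_{\text{rules of budget }N}\ \sup_{\text{populations}}\ \frac{E(n_{\rm harm}+n_{\rm miss})}{n}.$$

Tossing a coin shows that $\mathcal R\le1/2$.

## 5 Making the Surrogate Paradox Rare

### 5.1 Predicting the treatment effect from crossover data

For random vectors $V,W$ attached to a randomly drawn patient, put
$$\langle V,W\rangle=\sum_jE(V_jW_j),\qquad \|W\|_p=\Big(\sum_jE|W_j|^p\Big)^{1/p}.$$
Fix an even integer $p$ with $2\le p\le r$, and let $p'=p/(p-1)$. Define $J(W)_j=W_j^{p-1}/\|W\|_p^{p-2}$, with $J(0)=0$.

Let $\phi$ be a bounded map from surrogate values to a Euclidean space, and put $X_t=\phi(S_t)-\phi(S_0)$. In the additive model we take $\phi(s)=s$, so that $\tau_t=\langle b,X_t\rangle$. Choose a positive $\Lambda\ge(p-1)\max_t\|X_t\|_p^2$ and a constant starting vector $g$, such as $0$ or $\gamma$.

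Start with $W=0$. For $t=1,\dots,n$:

1. Compute $\hat\tau_t=\langle g+J(W),X_t\rangle$.
2. With probability $N/n$, independently of the past, order the outcome trial of $t$. If it is ordered, replace $W$ by $W+(\tau_t-\hat\tau_t)X_t/\Lambda$.

At each step, $W=\sum_{i<t}\omega_iX_i$ with known weights $\omega_i$. These are held fixed inside $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$. The variable $W$ may involve far more than $r$ treatments, so it need not be observable on any patient. However,
$$\langle J(W),X_t\rangle=\frac{\sum_jE(W_j^{p-1}X_{tj})}{\{\sum_jE(W_j^{p})\}^{1-2/p}}.$$
After the powers are expanded, each term involves at most $p$ treatments. Thus $\hat\tau_t$ can be computed from $\mathcal D_r$ and the earlier outcome trials.

For one binary surrogate, with $p=2$ and $g=0$, the prediction is simply
$$\hat\tau_t=\frac12\sum_{i<t}\omega_i\{P(S_i\ne S_0)+P(S_t\ne S_0)-P(S_i\ne S_t)\}.\tag{2}$$

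**Theorem 1.** Under Assumptions 1 and 3, suppose that $\tau_t=\langle b,X_t\rangle$ for all $t$, for some random vector $b$ with $\|b\|_{p'}<\infty$. Then
$$\frac1n\sum_{t=1}^nE(\hat\tau_t-\tau_t)^2\le\frac{\Lambda\,\|b-g\|_{p'}^2}{N}.$$

### 5.2 The criterion and its optimality

The criterion is to approve treatment $t$ if and only if
$$\hat\tau_t>0.\tag{3}$$
For $r\ge2$, define
$$H(d,r)=\min_{q=1,\dots,\lfloor r/2\rfloor}(2q-1)\,d^{1/q}.$$

**Theorem 2.** Under Assumptions 1–3, consider the additive model with $r\ge2$. Use $g=0$, $\Lambda=H(d,r)$ and $p=2q$, where $q$ attains the minimum above. Then criterion (3) has budget $N$, and in every population, for every $\varepsilon>0$,
$$\frac{E(n_{\rm harm}+n_{\rm miss})}n\le\frac{H(d,r)}{N\varepsilon^2}.$$

The rule takes the candidates in any prescribed order and uses no data on later ones. For $d=1$, $r=2$ and $N=n$, it is deterministic and makes at most $1/\varepsilon^2$ errors in total.

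The next theorem shows that no other use of the same data improves this rate by more than a constant factor, whenever the bound is below one.

**Theorem 3.** There is an absolute constant $c>0$ such that the following holds. Under Assumptions 1–3, consider the additive model with any $d\ge1$, $1\le N\le n$ and $0<\varepsilon\le1/16$.

(i) If $r=1$, then $\mathcal R=1/2$.

(ii) If $r\ge2$, then
$$c\min\Big\{1,\frac{H(d,r)}{N\varepsilon^2}\Big\}\le\mathcal R\le\min\Big\{\frac12,\frac{H(d,r)}{N\varepsilon^2}\Big\}.$$

(iii) Let $r\ge2$, and suppose that a rule of budget $N$ has $E\,n_{\rm miss}\le n/32$ in every population. Then there is a population in which
$$E\,n_{\rm harm}\ge cn\min\{1,H(d,r)/(N\varepsilon^2)\},$$
every harmful candidate exhibits the surrogate paradox, and $b_j(U)\ge0$ for every patient and every $j$.

Part (iii) shows that the unavoidable errors include real paradoxes, even when raising a surrogate harms no patient.

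### 5.3 Some illustrative examples

**Example 1 (number of periods).** We have $H(1,r)=1$ for all $r\ge2$. So for one binary surrogate, two periods are as good as any number, up to a constant. For $d=1000$, the values of $H$ at $r=2,4,6,8$ are about $1000,\ 95,\ 50$ and $39$. For $d\ge2$, $H$ is of order $\log d$ once $r\ge2\lceil\log d\rceil$. Going from $2q$ to $2q+1$ periods never improves the rate by more than a constant factor.

**Example 2 (a small surrogate effect).** Take $d=1$, $p=2$, $\Lambda=1$, $N=n$ and $g=\gamma>0$. The first prediction is the usual product of the two ACEs, and Theorem 1 gives
$$\sum_t(\hat\tau_t-\tau_t)^2\le\operatorname{Var}\{b(U)\}.$$
If $b(U)$ has coefficient of variation $\kappa$, at most $\kappa^2/\rho^2$ predictions are wrong by $\rho\gamma$ or more. This count does not depend on $\gamma$, and the rule does not need to know $\kappa$. A small value such as $\gamma=0.0135$ is therefore not in itself an obstacle.

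## 6 Extensions

### 6.1 Surrogates with unrestricted response functions

**Theorem 4.** Under Assumptions 1–3, let the surrogate take $k\ge2$ values, with all response functions allowed. For $r\ge2$ and $0<\varepsilon\le1/16$,
$$c\min\Big\{1,\frac{k}{N\varepsilon^2}\Big\}\le\mathcal R\le\frac{k}{2N\varepsilon^2},$$
where $c>0$ is an absolute constant.

For $d$ binary surrogates with arbitrary interactions, $k=2^d$. Yin et al. [22] noted that computation grows exponentially with the dimension of the surrogate. Theorem 4 shows that the number of outcome trials needed does too, for any number of periods, unless the response is restricted as in (1).

### 6.2 Continuous surrogates

In the *monotone model*, the surrogate is real-valued and $f_U$ may be any nondecreasing function into $[0,1]$. No smoothness is assumed. Here the third period is decisive.

**Theorem 5.** Under Assumptions 1–3, consider the monotone model with $1\le N\le n$.

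(i) If $r\le2$ and $0<\varepsilon<1/4$, then $\mathcal R=1/2$. This remains true if every candidate is required to raise the mean of the surrogate.

(ii) If $r\ge3$, then for every $\varepsilon>0$,
$$\mathcal R\le\frac{3(2+\log N)}{N\varepsilon^3}.$$

The populations used to prove Theorem 3 for $d=1$ are monotone. Hence, for fixed $\varepsilon\le1/16$, the dependence on $N$ in (ii) is optimal up to the logarithm. Unlike criterion (3), the rule in (ii) takes the candidates in random order.

### 6.3 Non-strong surrogates and sampling error

We now drop Assumption 2. For any random vector $b$ with $\|b\|_{p'}<\infty$, define $\delta_t$ by
$$\tau_t=\langle b,X_t\rangle+\delta_t.$$
If the response function under control has the form (1), then $\delta_t$ is the direct effect of treatment $t$ with the surrogate held at $S_t$.

We also allow two sampling errors. The prediction is $\hat\tau_t=\langle g+J(W),X_t\rangle+\zeta_t$, where $\zeta_t$ is a square-integrable error from estimating the crossover moments. An outcome trial returns $\tau_t+\xi_t$. Given everything before that trial, $\xi_t$ has mean zero and variance at most $\sigma^2$. In step 2 we now add $\eta(\tau_t+\xi_t-\hat\tau_t)X_t/\Lambda$ to $W$, for a step size $\eta$.

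**Theorem 6.** Under Assumptions 1 and 3, in the setting just described, for $0<\eta<1$,
$$\frac1n\sum_tE(\hat\tau_t-\tau_t)^2\le\frac1{1-\eta}\Big\{\frac1n\sum_tE(\delta_t-\zeta_t)^2+\eta\sigma^2+\frac{\Lambda\|b-g\|_{p'}^2}{\eta N}\Big\}.$$

Take $\eta=N^{-1/2}$ and let the crossover studies be large. The mean squared error is then at most the mean square of the direct effects plus $O(N^{-1/2})$. For prediction (2), estimating each probability from $m$ new patients gives $\zeta_t$ a conditional mean square of at most $(\sum_i|\omega_i|)^2/m$. The weights are known in advance, so $m$ can be planned.

Theorem 1 also covers some surrogates that have no effect on the outcome, a case raised by VanderWeele [20]. Suppose that a latent binary state $V_t$ drives both a binary surrogate and the outcome:
$$P(S_t=1\mid U,V_t)=a_1(U)+\kappa_1(U)V_t,\qquad P(Y_{T=t}=1\mid U,V_t)=a_2(U)+\kappa_2(U)V_t,$$
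with $\kappa_1>0$. Then $\tau_t=E\{(\kappa_2/\kappa_1)(S_t-S_0)\}$, provided that $E\{(\kappa_2/\kappa_1)^2\}<\infty$. So (2), with $\Lambda=1$, has mean squared error at most $E\{(\kappa_2/\kappa_1)^2\}/N$.

## 7 Discussion

Under unrestricted confounding, accumulating parallel-arm trials gives no worst-case protection against the surrogate paradox. In the models studied here, a few crossover periods on the surrogate make the error rate decrease almost or exactly in inverse proportion to the number of outcome trials. The confounder is never measured or estimated.

The main cost is Assumption 3. It suits reversible surrogates such as blood pressure, and not irreversible ones such as tumor shrinkage. It also requires the confounder to be stable across periods, which surrogate data alone cannot verify. Direct effects of treatments remain a separate source of error, as Theorem 6 makes explicit.

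Several questions are open. The constant in our lower bounds is very small, and we have not tried to optimize it. We have counted periods and outcome trials, but not the optimal number of crossover patients. For the monotone model with three periods, the exponent of $1/\varepsilon$ lies between $2$ and $3$, and our rule for that model is not claimed to be computationally efficient.

# Appendix

## S1 Proof of Theorems 1, 2 and 6

We use the standard potential argument for $p$-norm algorithms [10, 16]. It starts from the classical inequality
$$\tfrac12\|W+X\|_p^2\le\tfrac12\|W\|_p^2+\langle J(W),X\rangle+\tfrac{p-1}2\|X\|_p^2.\tag{S1}$$
To check it, put $V=W+sX$ and $\psi(s)=\frac12\|V\|_p^2$. If $V$ is nonzero for every $s$, then $\psi'(s)=\langle J(V),X\rangle$ and
$$\psi''(s)=(p-1)\|V\|_p^{2-p}\langle V^{p-2},X^2\rangle-(p-2)\|V\|_p^{2-2p}\langle V^{p-1},X\rangle^2,$$
with powers taken coordinatewise. Hölder's inequality gives $\psi''\le(p-1)\|X\|_p^2$, and (S1) follows. If $V=0$ at some $s_0$, then $\psi(s)=\frac12(s-s_0)^2\|X\|_p^2$ and (S1) is immediate.

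Work in the setting of Section 6.3, allowing also $\eta=1$. Put $\beta=b-g$ and
$$\Phi(W)=\tfrac12\|W\|_p^2-\langle\beta,W\rangle.$$
Then $\Phi(0)=0$, and $\Phi\ge-\frac12\|\beta\|_{p'}^2$ by Hölder's inequality. At step $t$, let
$$e_t=\tau_t-\hat\tau_t,\qquad u_t=\langle\beta-J(W),X_t\rangle,$$
so that $e_t-u_t=\delta_t-\zeta_t$. By induction, all these quantities are square integrable.

If the trial is ordered, $W$ changes by $\omega_tX_t$, where $\omega_t=\eta(e_t+\xi_t)/\Lambda$. By (S1), $\Phi$ increases by at most $-\omega_tu_t+\Lambda\omega_t^2/2$. The conditional mean of this bound is at most
$$\frac\eta{2\Lambda}\{-2e_tu_t+\eta e_t^2+\eta\sigma^2\}=\frac\eta{2\Lambda}\{(\delta_t-\zeta_t)^2-u_t^2-(1-\eta)e_t^2+\eta\sigma^2\}.$$
The trial is ordered with probability $N/n$, independently of $(e_t,u_t)$. Summing over $t$ and using the lower bound on $\Phi$ gives
$$\frac1n\sum_tE\{u_t^2+(1-\eta)e_t^2\}\le\frac1n\sum_tE(\delta_t-\zeta_t)^2+\eta\sigma^2+\frac{\Lambda\|\beta\|_{p'}^2}{\eta N}.$$

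Dropping $u_t^2$ proves Theorem 6. For Theorem 1, take $\eta=1$ and $\delta_t=\zeta_t=\xi_t=0$, so that $u_t=e_t$.

For Theorem 2, the range of (1) over the cube has length $\sum_j|b_j(U)|$, which is therefore at most $1$. Hence $\|b\|_{p'}\le1$. Also $|X_{tj}|\le1$, so $(p-1)\|X_t\|_p^2\le(2q-1)d^{1/q}$. Each error counted in $n_{\rm harm}+n_{\rm miss}$ has $|\hat\tau_t-\tau_t|\ge\varepsilon$. Theorem 1 now gives the result. ∎

## S2 Proof of Theorem 3

We first construct many bits that look independent in groups of $r$, but that are all biased in the same direction on a hidden event. Closely related tail estimates appear in [2, 7].

**Lemma 1.** Let $d\ge1$, $r\ge2$ and $0<\alpha\le1/\sqrt2$. There are an integer $M\ge H(d,r)/(180\alpha^2)$ and a random pair $(x,I)\in\{-1,1\}^M\times\{0,1\}$ such that:

(a) any $r$ or fewer coordinates of $x$ are independent fair signs;

(b) $P(I=1)\ge1/(2d)$;

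(c) $E(x_i\mid I=1)$ has the same value $\alpha'\ge\alpha$ for all $i$.

*Proof.* Let $q=\lfloor r/2\rfloor$.

*Case 1: $d^{1/q}\ge e^3$.* Put $\lambda=2qd^{1/q}/e^3\ge2q$ and $M=\lfloor\lambda/\alpha^2\rfloor$. Then
$$M\ge\frac{\lambda}{2\alpha^2}\ge\frac{H(d,r)}{2e^3\alpha^2},$$
which is large enough. Let $\nu_0$ be the uniform law on $\{-1,1\}^M$, and let $\nu_\alpha$ be the product law with all means equal to $\alpha$.

We use the following consequence of hypercontractivity [18, Theorem 9.22]. A polynomial $F$ of degree at most $m$ on the cube satisfies $\|F\|_{L^2(\nu_0)}\le e^m\|F\|_{L^1(\nu_0)}$.

Let $F=\sum_{|A|\le2q}\hat F(A)\prod_{i\in A}x_i$ be nonnegative on the cube. By Cauchy–Schwarz and $\binom Mj\alpha^{2j}\le\lambda^j/j!$,
$$\int F\,d\nu_\alpha=\sum_A\hat F(A)\alpha^{|A|}\le\|F\|_{L^2(\nu_0)}\Big(\sum_{j\le2q}\frac{\lambda^j}{j!}\Big)^{1/2}\le e^{2q}\Big(\frac{e\lambda}{2q}\Big)^q\int F\,d\nu_0.$$
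The last step also uses $\sum_{j\le m}\lambda^j/j!\le(e\lambda/m)^m$ for $\lambda\ge m$. By the choice of $\lambda$, the factor on the right equals $d$.

Thus the signed measure $\nu_0-\nu_\alpha/d$ has a nonnegative integral against every nonnegative polynomial of degree at most $2q$. By Farkas' lemma, some nonnegative measure $\mu$ on the cube has the same moments up to degree $2q$. Then $\mu+\nu_\alpha/d$ is a probability law whose moments agree with those of $\nu_0$ up to degree $2q$.

Draw $x'$ from this mixture, and let $I'$ indicate that the second component was used. Let $\chi$ be an independent fair sign, and put $x=\chi x'$ and $I=I'1\{\chi=1\}$. The even moments are unchanged, and all odd moments vanish. Since $r\le2q+1$, (a) holds. Also $P(I=1)=1/(2d)$ and $\alpha'=\alpha$.

*Case 2: $d^{1/q}<e^3$.* Put $m=1+\lfloor\log_2d\rfloor$. The integer $q'=\max\{1,\lceil(\log d)/3\rceil\}$ is at most $q$, so
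$$H(d,r)\le(2q'-1)d^{1/q'}\le e^3\big(1+\tfrac23\log d\big)\le30m.$$
Let $B$ be the largest odd integer not exceeding $1/(2\alpha^2)$. Then $B\ge1/(6\alpha^2)$, so $M=mB$ is large enough.

Let $x$ be uniform, split its coordinates into $m$ groups of size $B$, and let $I$ indicate that every group has a positive sum. Then (a) holds, and $P(I=1)=2^{-m}\ge1/(2d)$. Finally, $E(x_i\mid I=1)$ equals the probability that the other $B-1$ signs in the group of $i$ sum to zero. This is
$$\binom{B-1}{(B-1)/2}2^{-(B-1)}\ge(2B)^{-1/2}\ge\alpha.\qquad∎$$

The next lemma handles adaptively chosen outcome trials. Put $K=\min(n,2N)$ and $L=\lfloor n/K\rfloor$. Split the candidates into $K$ blocks, each of size at least $L$.

**Lemma 2.** Let $P_z$, $z\in\mathcal Z\subset\{0,1\}^K$, be populations with the same data $\mathcal D_r$. Suppose that for each candidate $t$ in block $h$:

- the result of its outcome trial depends on $z$ only through $z_h$;
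- $\tau_t\le-\varepsilon$ if $z_h=1$, and $\tau_t\ge\varepsilon$ if $z_h=0$.

Let $Z$ have independent Bernoulli($\pi$) coordinates, where $\pi\le1/2$. Let $G_h$ be the event that both vectors agreeing with $Z$ outside coordinate $h$ lie in $\mathcal Z$, and suppose that $P(G_h)\ge3/4$ for all $h$.

If a rule of budget $N$ has $E\,n_{\rm miss}\le n/32$ under every $P_z$, then $E\,n_{\rm harm}\ge\pi n/16$ under some $P_z$. In particular, $\mathcal R\ge\pi/16$.

*Proof.* Run the rule on $P_Z$ whenever $Z\in\mathcal Z$. Fix its internal randomness and the coordinates of $Z$ other than $h$, and suppose that $G_h$ holds. The runs with $Z_h=0$ and $Z_h=1$ coincide until the first trial in block $h$ is ordered.

Let $\ell_h$ count the decisions in block $h$ made before that trial, or all decisions in the block if there is no such trial. Let $a_h$ count the approvals among them. Set both to zero off $G_h$. Then $(\ell_h,a_h)$ is independent of $Z_h$.

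On $G_h$ we have $\ell_h\ge1$, and $\ell_h\ge L$ unless a trial is ordered in block $h$. If $K=n$, this gives $\sum_hE\ell_h\ge3n/4$. If $K=2N$, the budget gives
$$\sum_hE\ell_h\ge L(3K/4-N)=KL/4\ge n/8.$$
By independence,
$$E(n_{\rm miss};Z\in\mathcal Z)\ge(1-\pi)\sum_hE(\ell_h-a_h),\qquad E(n_{\rm harm};Z\in\mathcal Z)\ge\pi\sum_hEa_h.$$
The first inequality gives $\sum_hE(\ell_h-a_h)\le n/16$, so $\sum_hEa_h\ge n/16$. The second then proves the claim about $n_{\rm harm}$. The bound on $\mathcal R$ follows because $\pi/16\le1/32$. ∎

*Proof of (ii) and (iii).* The upper bound follows from Theorem 2 and the coin-tossing rule.

For the lower bound, apply Lemma 1 with $\alpha=11\varepsilon<1/\sqrt2$, and take $d$ independent copies $(x^{(j)},I_j)$. The probability that some $I_j$ equals $1$ is
$$w\ge1-e^{-1/2}>0.39.$$
On that event, choose $j^*$ uniformly among the indices with $I_j=1$, and set $f_U(s)=s_{j^*}$. Otherwise set $f_U\equiv1/2$. Then $b_j\ge0$ and $\gamma_j=w/d>0$.

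Let $\mathcal Z=\{z:\sum_hz_h\le M\}$. Under $P_z$, all candidates in a block share one surrogate vector, defined as follows.

- The $i$th block with $z_h=1$ has coordinates $(1-x_i^{(j)})/2$, for $j=1,\dots,d$.
- Each block with $z_h=0$ has a uniform vector in $\{0,1\}^d$, independent of everything else.
- The control has independent Bernoulli$(1/2-\varepsilon/w)$ coordinates, independent of everything else.

We let $U$ consist of all these random variables, and check the conditions of Lemma 2.

By (a), the vectors of any $r$ or fewer blocks are independent and uniform, whatever $z$ is. The joint law of $(f_U,S_0)$ does not involve $z$, and $S_0$ is independent of the block vectors. Hence $\mathcal D_r$ does not depend on $z$. Every candidate raises the mean of every surrogate by $\varepsilon/w$.

By (a) and (c), the law of $(x_i,I)$ is the same for all $i$. So the result of a trial in block $h$ depends only on $z_h$.

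The probability that $Y=1$ is $1/2-\varepsilon$ under control and $1/2$ when $z_h=0$. When $z_h=1$, it is
$$1/2-w\alpha'/2\le1/2-2\varepsilon.$$
The effects therefore have the required signs and sizes, and each harmful candidate exhibits the paradox.

Take $\pi=\min\{1/2,M/(4K)\}$. Markov's inequality gives $P(G_h^c)\le K\pi/M\le1/4$. Since $K\le2N$ and $M\ge H(d,r)/(21780\,\varepsilon^2)$, Lemma 2 proves (iii) and the lower bound in (ii).

*Proof of (i).* Let $M=n$, let all coordinates of $x$ equal one fair sign $\chi$, and put $I=1\{\chi=1\}$. Then (a)–(c) hold with $r=1$ and $\alpha'=1$. Use the same construction with $n$ blocks of size one, and draw $z$ uniformly from $\{0,1\}^n$. Nothing seen before the decision on $t$ depends on $z_t$, so each decision is wrong with probability $1/2$. ∎

## S3 Proof of Theorem 4

For the upper bound, let $\phi(s)$ be the $s$th unit vector of $\mathbb R^k$, and put $b_s=f_U(s)-1/2$. Then $\tau_t=\langle b,X_t\rangle$, $\|X_t\|_2^2\le2$ and $\|b\|_2^2\le k/4$. Apply Theorem 1 with $p=2$, $g=0$ and $\Lambda=2$, and use criterion (3).

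For the lower bound, let $m=\lfloor k/2\rfloor\ge k/3$. Label $2m$ of the surrogate values as $(j,0)$ and $(j,1)$, for $j=1,\dots,m$. Take $m$ independent copies $(x^{(j)},I_j)$ from Lemma 1, with $d=1$ and $\alpha=11\varepsilon$. Put $f_U(j,s)=s$ if $I_j=1$, and put $f_U=1/2$ in all other cases.

Assign the $K$ blocks to the $m$ pairs of values as evenly as possible. Within pair $j$, use the construction of Section S2 for $d=1$, built from $(x^{(j)},I_j)$. The control uses the first pair. Let $\mathcal Z$ consist of the vectors with at most $M$ harmful blocks in each pair.

The data and the treatment effects satisfy the conditions of Lemma 2 exactly as before. A block shares its pair with at most $K/m$ other blocks. Hence $\pi=\min\{1/2,mM/(4K)\}$ gives $P(G_h^c)\le1/4$. Since $mM\ge k/(540\alpha^2)$, Lemma 2 finishes the proof. ∎

## S4 Proof of Theorem 5

### Two periods do not suffice

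For each $z\in\{0,1\}^n$ we construct a monotone population with three properties:

- $\mathcal D_2$ does not depend on $z$;
- the outcome trial of $t$ depends only on $z_t$;
- $(-1)^{z_t}\tau_t\ge\varepsilon$.

Drawing $z$ uniformly then makes each decision wrong with probability $1/2$, which proves (i).

*An approximate construction.* Let $A$ and $B$ be large. Take independent variables $\Theta,G,\chi$, with $\Theta$ uniform on $[0,B]$, $\log G$ uniform on $[0,A]$, and $\chi$ a fair sign. For $t=1,\dots,n$, put
$$S_t=\Theta+\chi(-1)^{z_t}\,tG,\qquad f_U(s)=1\{\chi=1,\ s\ge\Theta\}.$$
Let $s_*=-ne^A$, a lower bound for every $S_t$. Let $S_0$ equal $\Theta$ or $s_*$ according to an independent fair coin.

Then $P(Y_{T=0}=1)=1/4$, $\tau_t=(-1)^{z_t}/4$ and $ES_t>ES_0$. The law of $(f_U,S_0)$ is free of $z$, and the law of $(f_U,S_t)$ depends only on $z_t$. By the symmetry of $\chi$, the law of $(S_0,S_t)$ is free of $z$.

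For $1\le t<u\le n$, the same symmetry shows that $(S_t,S_u)$ has one law $Q^{=}_{tu}$ when $z_t=z_u$ and another law $Q^{\ne}_{tu}$ otherwise. These two laws have the same marginals.

They are also close. Write $(S_t,S_u)=(\Theta+\chi aG,\Theta+\chi a'G)$, where $|a|\le n$ and $1\le|a'-a|\le2n$. Shifting $\Theta$ shows that this law is within total variation distance $ne^A/B$ of the law of $(\Theta,\Theta+\chi|a'-a|G)$. Shifting $\log G$ shows that the latter is within $\log(2n)/A$ of the law of $(\Theta,\Theta+\chi G)$. By choosing $A$ and then $B$, we make all the distances between $Q^=_{tu}$ and $Q^{\ne}_{tu}$ as small as we wish.

*An exact correction.* Let $Q^=_{tu}-Q^{\ne}_{tu}=\mu^+_{tu}-\mu^-_{tu}$ be the Jordan decomposition. The measures $\mu^\pm_{tu}$ have the same marginals and the same small mass, and
$$Q^=_{tu}+\mu^-_{tu}=Q^{\ne}_{tu}+\mu^+_{tu}.$$
For each $t<u$, add a group of patients in which $(S_t,S_u)$ is distributed as $\mu^-_{tu}$ if $z_t=z_u$, and as $\mu^+_{tu}$ otherwise. In this group $f_U\equiv0$, and all other surrogates, including $S_0$, equal $s_*$.

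This group makes the law of $(S_t,S_u)$ free of $z$. Its contribution to any other pair law, or to any outcome trial, involves only a marginal of $\mu^\pm_{tu}$ and so is free of $z$.

The total added mass $\Delta$ is also free of $z$, and we normalize by $1+\Delta$. The first two properties now hold exactly, and
$$\tau_t=\frac{(-1)^{z_t}}{4(1+\Delta)}.$$
Since $\varepsilon<1/4$, the third holds when $\Delta$ is small. In the added groups $S_t\ge S_0$, so $ES_t>ES_0$ still holds.

### Three periods suffice

Fix the observed data $\mathcal D_r$, with $r\ge3$. For $A\subset\{1,\dots,n\}$, let $\mathcal V(A)$ be the set of $\theta\in\{-1,1\}^A$ for which some monotone population with these data has $\theta_t\tau_t\ge\varepsilon$ for all $t\in A$.

**Lemma 3.** If $\mathcal V(A)=\{-1,1\}^A$, then $|A|\le3/\varepsilon^3$.

*Proof.* Let $v=|A|\ge1$. Draw $\theta$ uniformly, and then draw a patient from a population that realizes $\theta$. All these populations have the same three-period data, so any three of the $S_t$ are jointly independent of $\theta$. They also have the same mean outcome under control, and $E\theta_t=0$. Hence
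$$\varepsilon v\le E\sum_{t\in A}\theta_tf_U(S_t).$$

Order $A$ by decreasing $S_t$, breaking ties by index, and write $\preceq$ for this order. Let $C_i$ be the sum of the first $i$ signs, and let $C=\max_{0\le i\le v}C_i$. Along this order, $f_U(S_t)$ is nonincreasing and lies in $[0,1]$. Summation by parts therefore gives $\sum_t\theta_tf_U(S_t)\le C$.

The walk $C_i$ starts at zero and has steps $\pm1$, so it visits each of $1,\dots,C$. Thus
$$\frac{C^3}3\le\sum_{i=1}^vC_i^2=\sum_{u,t,t'\in A}\theta_t\theta_{t'}\,1\{t\preceq u,\ t'\preceq u\}.$$
Each indicator depends on at most three surrogates, so the terms with $t\ne t'$ have mean zero. The remaining terms sum to $v(v+1)/2\le v^2$. By Jensen's inequality, $(\varepsilon v)^3\le EC^3\le3v^2$. ∎

Every restriction of a vector in $\mathcal V(A)$ to a subset $A'$ lies in $\mathcal V(A')$. By Lemma 3, each $\mathcal V(A)$ therefore has Vapnik–Chervonenkis dimension at most $D=3/\varepsilon^3$.

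We now use the one-inclusion theorem [12], in the way that it is applied to partial concepts in [1]. It states that if $\mathcal V\subset\{-1,1\}^A$ has VC dimension at most $D$, then there is a predictor of each coordinate from all the others that errs on at most $D$ coordinates of any $\theta\in\mathcal V$. Fix such a predictor for each $\mathcal V(A)$.

The rule takes the candidates in uniformly random order, and orders outcome trials for the first $N$ as they are decided. To decide $t$, let $A$ consist of $t$ and the already tested candidates with $|\tau|\ge\varepsilon$. Apply the predictor for $\mathcal V(A)$ to their known signs, and approve if it returns $+1$. If no member of $\mathcal V(A)$ matches those signs, decline.

Consider the $i$th decision. Condition on the set $\Gamma$ formed by the current candidate and those already tested. It has $\min(i,N+1)$ members, and the current candidate is uniform among them.

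An error requires $|\tau_t|\ge\varepsilon$. In that case $A=\{u\in\Gamma:|\tau_u|\ge\varepsilon\}$, whichever member of $\Gamma$ is current, and the true sign vector belongs to $\mathcal V(A)$. So the $i$th decision is wrong with probability at most $D/\min(i,N+1)$. Since $n\ge N$,
$$\mathcal R\le\frac Dn\Big(\sum_{i=1}^N\frac1i+\frac{n-N}{N+1}\Big)\le\frac{3(2+\log N)}{N\varepsilon^3}.\qquad∎$$
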